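# A Square-Root Law and a Cube-Root Law for the Sample Path Convergence Time of Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers minimizing a time average subject to time average constraints, with i.i.d. random events and decision vectors of bounded Euclidean norm. It asks how far the $\widetilde{\mathcal O}(1/\varepsilon^2)$ sample path convergence time of drift-plus-penalty can be improved. Suppose that an $\varepsilon$ approximation exists in hindsight, with high probability, after $n\le1/\varepsilon^2$ slots. We show that the best convergence time that can be guaranteed over such problems is $\sqrt n/\varepsilon$, up to logarithmic factors. The lower bound uses one constraint and holds for every algorithm. The matching algorithm is given $n$ but not the distribution. It needs neither slackness nor convexity, and its bound is independent of the number of constraints. If constraint violation is measured in Euclidean norm, many constraints are polynomially harder than one. For $n\ge2$, and again up to logarithmic factors, the answer becomes $n^{1/3}/\varepsilon^{4/3}$ for convex option sets and $1/\varepsilon^2$ for general ones.

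## I. Introduction

On each slot $t=1,2,\ldots$ a controller sees an event $w[t]$, drawn i.i.d. from an unknown distribution. It then selects $\mathbf z[t]=(z_0[t],\mathbf y[t])$ from a set $\mathcal A(w[t])\subset\mathbb R^{L+1}$, where $\mathbf y=(z_1,\ldots,z_L)$. Writing $\overline{\mathbf z}[T]=\frac1T\sum_{t\le T}\mathbf z[t]$, the problem is
$$
\min\ \limsup_{T\to\infty}\overline z_0[T]\quad\text{s.t.}\quad \limsup_{T\to\infty}\overline z_l[T]\le0,\quad l=1,\ldots,L,
$$
with probability 1. We assume feasibility and call the optimal value $z^{opt}$. For $p\in\{2,\infty\}$, define
$$
\operatorname{err}_p(\mathbf z)=\max\{z_0-z^{opt},\ \|\mathbf y^+\|_p\}.
$$

Wei, Yu and Neely [1] proved that, under a slackness assumption, drift-plus-penalty attains $\operatorname{err}_\infty(\overline{\mathbf z}[T])=\mathcal O(\varepsilon)$ with probability $1-2\delta$ once
$$
T\ge\varepsilon^{-2}\max\{\log^2\tfrac1\varepsilon\log\tfrac2\delta,\ \log^3\tfrac2\delta\}.
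$$
Their proof bounds the Euclidean norm of the queue vector, so it also controls $\operatorname{err}_2$. For one constraint they obtain the better time $\varepsilon^{-2}\log^2\frac1\delta$.

By the central limit theorem, $\varepsilon^{-2}$ cannot be improved on problems whose cost has uncontrollable noise of constant size. On those problems, however, even a controller that knows the future needs $\varepsilon^{-2}$ slots. This paper asks what is possible when such a controller needs far fewer.

### A. Convergence time and hindsight time

An algorithm is any causal, possibly randomized, decision rule. Its **$(\varepsilon,\delta)$-convergence time** is the least $T_0$ such that
$$
\Pr(\operatorname{err}_p(\overline{\mathbf z}[T])>\varepsilon)\le\delta\quad\text{for every }T\ge T_0.
$$

The **$(\varepsilon,\eta)$-hindsight time** of a problem is the least $n$ with the following property. For every $T\ge n$, with probability at least $1-\eta$, there exist points $\mathbf z[t]\in\operatorname{conv}\mathcal A(w[t])$, $t\le T$, whose average has error at most $\varepsilon$.

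The hindsight time is a lower bound on the convergence time at the same accuracy and confidence. For decision vectors of bounded Euclidean norm it is always $\mathcal O(\varepsilon^{-2}\log\frac2\eta)$. It can be much smaller, for example in scheduling with spare capacity, or when a battery must balance random supply and demand.

### B. Related algorithms and convergence time

Drift-plus-penalty [2] minimizes $Vz_0+\sum_lQ_l[t]z_l$ over $\mathcal A(w[t])$ and updates $Q_l[t+1]=\max\{Q_l[t]+z_l[t],0\}$, starting from zero. Its expected convergence time is $\mathcal O(\varepsilon^{-2})$ when a Lagrange multiplier exists [3]. Worst-case bounds of order $\varepsilon^{-2}$ times a logarithm are known for related online allocation problems [4]–[6].

Better rates are known under structural assumptions. Examples are the square-root and logarithmic delay tradeoffs of [7], [8], the one-link convergence time of [9], and the bounded regret of [10] for finitely many request types. Besbes, Kanoria and Kumar [11] make decisions by simulating hindsight problems, with a known distribution and horizon. We know of no earlier result that bounds the convergence time in terms of the hindsight time alone.

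The closest work in technique is the self-balancing walk of Alweiss, Liu and Sawhney [12], which chooses signs for arriving vectors. That problem has options $\pm\mathbf v$ and hindsight time 1. We borrow their idea of a coin whose bias is linear in the accumulated vector. From Kesselheim et al. [6] we borrow the idea of re-solving on observed events and analyzing the result backward in time. Section V uses Hoeffding's methods for U-statistics [13].

### C. Contributions and roadmap to proof

Consider problems with $|z_0|\le1$, $\|\mathbf y\|_2\le1$ and $(\varepsilon,\varepsilon\delta)$-hindsight time at most $n$, where $2\le n\le\varepsilon^{-2}$ and $\varepsilon,\delta$ are small. The table gives the best $(\mathcal O(\varepsilon),\delta)$-convergence time that can be guaranteed over each class, up to powers of $\log\frac1{\varepsilon\delta}$.

| Error | Constraints | Option sets | Convergence time | Lower bound | Upper bound |
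|---|---|---|---|---|---|
| $\operatorname{err}_\infty$ | one or many | general | $\sqrt n/\varepsilon$ | Theorem 1 | Theorem 3 |
| $\operatorname{err}_2$ | many | convex | $n^{1/3}/\varepsilon^{4/3}$ | Theorem 2(a) | Theorem 4 |
| $\operatorname{err}_2$ | many | general | $1/\varepsilon^2$ | Theorem 2(b) | Lemma 1 |

The first row is the setting of [1]. It says that the achievable time is the geometric mean of the hindsight time and $\varepsilon^{-2}$. The two errors agree when $L=1$, so the other rows give a polynomial separation between one constraint and many.

The lower bounds allow the algorithm to know the distribution. The upper bounds use only $n$, $\varepsilon$ and $\delta$. Drift-plus-penalty cannot achieve the first two rows with any $V$ (Proposition 1).

Theorem 1 rests on the classical heavy traffic scaling. The two main steps are the following:

1. For Theorem 2, we construct a problem in which prompt service creates a by-product that cancels only if the future is known.
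2. For Theorem 3, we bias a choice between two hindsight solutions so that the queue obeys a linear recursion. This recursion is driven by a martingale when read backward in time.

## II. Assumptions and Preliminaries

### A. Basic assumptions

**Assumption 1.** Every option satisfies $|z_0|\le1$ and $\|\mathbf y\|_2\le1$.

**Assumption 2.** The sets $\mathcal A(w)$ are nonempty, compact and measurable in $w$.

A problem has *slack* $\xi$ if some randomized stationary policy has $\mathbb E[z_l]\le-\xi$ for all $l\ge1$. Our lower bound examples have positive slack, as in [1], but Theorems 3 and 4 do not need it. We use the following fact ([1, Theorem 1], from [2]): randomized stationary policies have means with arbitrarily small $\operatorname{err}_2$.

Below, $c,C$ are positive absolute constants, $\|\cdot\|$ is the Euclidean norm, and $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. Two options are at distance at most 3.

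For a set $S$ of slots, let $\operatorname{Err}_p(S)$ be $|S|$ times the error of the average decision over $S$. Since $\operatorname{err}_p$ is convex and 1-Lipschitz, $\operatorname{Err}_p$ is subadditive over disjoint unions, is at most $2|S|$, and satisfies
$$
\operatorname{Err}_p(S)\le\sum_{t\in S}\operatorname{err}_p(\mathbf r_t)+\Big\|\sum_{t\in S}(\mathbf z[t]-\mathbf r_t)\Big\|_p\tag{1}
$$
for any vectors $\mathbf r_t$.

### B. Hindsight solutions

For a finite set $I$ of slots and a tolerance $\tau$, minimize the average cost over points of $\operatorname{conv}\mathcal A(w[j])$, $j\in I$, subject to $\|\overline{\mathbf y}^+\|_p\le\tau$. If this is infeasible, drop the constraint. Fix a measurable minimizer $(g(I,j))_{j\in I}$. By averaging over relabelings, we may assume that it is equivariant under permutations of the events. Put
$$
r(I)=\frac1{|I|}\sum_{j\in I}g(I,j),\qquad g^\circ(I,j)=g(I,j)-r(I).
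$$
Then $\|g^\circ\|\le3$ and
$$
\sum_{j\in I}g^\circ(I,j)=0.\tag{2}
$$
A *draw* of $g(I,j)$ is a random point of $\mathcal A(w[j])$ with mean $g(I,j)$, whose law depends only on $w[j]$ and $g(I,j)$.

Suppose the $(\varepsilon,\varepsilon\delta)$-hindsight time is at most $n$, and take $\tau=\varepsilon$. For any $n$-set $I$ chosen independently of the events,
$$
\Pr(\operatorname{err}_p(r(I))>\varepsilon)\le\varepsilon\delta.\tag{3}
$$

### C. Reversing time

To analyze $M$ slots, write $w[t]=x_{\pi(t)}$. Here $x_1,\ldots,x_M$ are i.i.d. *items* and $\pi$ is an independent uniform permutation. Let $S_t=\{\pi(1),\ldots,\pi(t)\}$, and regard sets of slots as sets of items.

Let $\mathcal B_t$ be generated by the $x_i$, by $S_t$, and by $\pi(s)$ together with the random subsets and draws of slot $s$, for all $s>t$. In our algorithms, the laws of the subsets and draws of slot $s$ depend only on the items, $S_{s-1}$ and $\pi(s)$. Hence $\mathcal B_M\subset\cdots\subset\mathcal B_0$, and **given $\mathcal B_t$, the item $\pi(t)$ is uniform on $S_t$.**

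Our algorithms begin with a *warm-up*, which has a parameter $\ell\ge2$. On slot $t$ it plays a draw of $g(\{1,\ldots,t\},t)$, computed with $p=2$ and $\tau=9\sqrt{\ell/t}$.

**Lemma 1.** *With probability at least $1-2ke^{-\ell}$, the warm-up satisfies $\operatorname{Err}_2(\{1,\ldots,T\})\le27\sqrt{\ell T}$ for all $T\le k$.*

The proof is in Appendix B, which also shows that restarting the warm-up gives $(C\varepsilon,\delta)$-convergence time $\mathcal O(\varepsilon^{-2}\log\frac1{\varepsilon\delta})$.

## III. Lower Bounds

### A. The drift-plus-penalty algorithm

**Proposition 1.** *For every $\varepsilon\le10^{-5}$ there is a problem with $L=1$, slack $3/8$ and $(0,0)$-hindsight time 1 on which drift-plus-penalty has $(\varepsilon,1/2)$-convergence time at least $c/\varepsilon^2$, for every $V>0$.*

The proof is in Appendix C. A small $V$ causes costly oscillation, while a large $V$ builds a large queue.

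### B. Arbitrary algorithms under one constraint

**Theorem 1.** *There are absolute constants $c,\delta_0>0$ such that the following holds. Let $\eta\in(0,1)$ and suppose $\rho=\sqrt{2\log(2/\eta)/n}\le1/40$. There is a problem with $L=1$, convex option sets, slack $1/3$ and $(0,\eta)$-hindsight time at most $n$ on which, for all $\varepsilon\le\rho$ and $\delta\le\delta_0$, every algorithm has $(\varepsilon,\delta)$-convergence time at least*
$$
c\,\frac{\sqrt n}{\varepsilon}\cdot\frac{\log(1/\delta)}{\sqrt{\log(2/\eta)}}.
$$

*Proof.* Let $w$ be uniform on $\{-1,1\}$. The controller picks $u\in[-1,1]$ and $v\in[(|u|-\rho)^+,1]$. With $x=w-u$, set $z_1=x/3$ and $z_0=(v-x)/3$.

We have $z^{opt}=0$, because $z_0+z_1\ge0$ and $u=v=0$ has mean zero. The choice $u=v=1$ has slack $1/3$. For $T\ge n$, Hoeffding's inequality gives $|\overline w[T]|\le\rho$ with probability at least $1-\eta$. In that case $u=\overline w[T]$, $v=0$ has zero error.

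Fix $T$ and let $m=\lceil\varepsilon T/\rho\rceil\le T$. Error at most $\varepsilon$ at time $T$ implies $|\sum_{t\le T}x[t]|\le3\varepsilon T$ and $\sum_{t\le T}v[t]\le6\varepsilon T$. Let $\sigma\in\{-1,1\}$ be a sign of $\sum_{t\le T-m}x[t]$. Then
$$
\sigma\sum_{T-m<t\le T}w[t]\le3\varepsilon T+\sum_{T-m<t\le T}|u[t]|\le9\varepsilon T+\rho m\le10\rho m.
$$
The last $m$ events are independent of $\sigma$. A sum of $m$ fair signs exceeds $a\in[0,m/4]$ with probability at least $ce^{-Ca^2/m}$, by the standard binomial lower tail estimate. So the failure probability at time $T$ is at least $ce^{-C(\rho\varepsilon T+1)}$, after adjusting $C$. For small $\delta_0$, this exceeds $\delta$ whenever $T$ is below a small constant times $\log(1/\delta)/(\rho\varepsilon)$. ∎

For smaller $n$, the two options $\pm(-1,1)$ already give the right order up to logarithms. They have hindsight time 1 and error at least $1/T$ at every odd $T$.

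### C. Arbitrary algorithms under many constraints

**Theorem 2.** *Let $\varepsilon\in(0,1/2]$, $\eta\in(0,1)$ and $2\le n\le\varepsilon^{-2}$. In each case below there is a problem with $L=\operatorname{poly}(1/(\varepsilon\eta))$, positive slack and $(\varepsilon,\eta)$-hindsight time at most $n$. On it, for every $\alpha\in[\varepsilon,1/2]$, every algorithm has $(\alpha,1/4)$-convergence time at least the stated amount.*

*(a) With $\operatorname{err}_2$ and convex option sets: $c\min\{n^{1/3}\alpha^{-4/3},\alpha^{-2}\}$.*

*(b) With $\operatorname{err}_2$, finite option sets and $n=2$: $c\alpha^{-2}$.*

*(c) For $n=2$, both bounds also hold with $\operatorname{err}_\infty$ and slack $1/2$, if $\|\mathbf y\|_2\le1$ is weakened to $\|\mathbf y\|_\infty\le1$.*

*Proof.* **Construction.** The event is a type $i$, uniform on $\{1,\ldots,N\}$. Take orthonormal vectors $\mathbf e_i$ and $\mathbf f_{ij}$, $i<j$, and put $\mathbf f_{ji}=-\mathbf f_{ij}$. The controller picks $v\in[0,1]$ and a probability vector $u$ on the types with $u(i)=0$ and $\max_ju(j)\le1/(n-1)$. Define
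$$
\mathbf x=\mathbf e_i-\sum_ju(j)\mathbf e_j+\sqrt{n-1}\sum_{j\ne i}u(j)\mathbf f_{ij},
$$
$$
z_0=v,\qquad \mathbf y=\frac{(\mathbf x,-\mathbf x)}6-\frac{v\,\mathbf 1}{2\sqrt L},
$$
where $L$ is twice the dimension of $\mathbf x$. Thus a job of type $i$ arrives, other types receive service $u$, and serving $j$ in the presence of $i$ leaves a by-product $\mathbf f_{ij}$.

Since $\|\mathbf x\|^2\le3$, Assumption 1 holds. Taking $u$ uniform on all other types gives $\mathbb E\mathbf x=0$. Hence $z^{opt}=0$, and $v=1$ gives slack $1/(2\sqrt L)$.

**Hindsight time.** Take $v=0$. For $T\ge T_1=C\varepsilon^{-2}\log(N/\eta)$, the uniform policy has error at most $\varepsilon$ with probability $1-\eta$, by Lemma 4. Choose $N=\operatorname{poly}(1/(\varepsilon\eta))$ with $N\ge\max\{T_1^2/\eta,100\varepsilon^{-4}\}$.

For $n\le T<T_1$, the $T$ types are distinct with probability at least $1-\eta$. On each slot let $u$ be uniform on the other $T-1$ types that occur. Every job then receives total service 1, and the by-products cancel in pairs. So the error is zero.

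**Proof of (a).** Let $T$ be the maximum of 3 and the convergence time. We may assume $T\le\alpha^{-2}$, so $N\ge100T^2$. Put $\mathbf X[t]=\sum_{s\le t}\mathbf x[s]$ and $\beta=18\alpha T$. Error at most $\alpha$ at time $t\le2T$ implies $\sum_{s\le t}v[s]\le\alpha t$, and therefore $\|\mathbf X[t]\|/6\le\alpha t+\alpha t/2$. Thus
$$
\Pr(\|\mathbf X[t]\|>\beta)\le1/4,\qquad T\le t\le2T.
$$

Write $i_t,u_t$ for the type and service on slot $t$. Let $Z=\sum_{s<r\le2T}u_s(i_r)$ be the service given to jobs before they arrive. Causality gives $\mathbb EZ\le2T^2/N$. With probability at least $1-18T^2/N\ge0.82$, the first $2T$ types are distinct and $Z\le1/8$.

Put $k=\lceil4\beta^2\rceil$, and take $\lfloor T/k\rfloor$ disjoint windows of $k$ consecutive slots in $(T,2T]$. Call a window good if $\|\mathbf X[t]\|\le\beta$ at its last slot $t$. By Markov's inequality, with probability at least $1/2$ at least half of the windows are good. Since $0.18+1/2+1/4<1$, we can fix a sample path on which all of the above events occur and $\|\mathbf X[2T]\|\le\beta$.

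Let $W$ be a good window ending at $t$. For $s\in W$, the $\mathbf e_{i_s}$ coordinate of $\mathbf X[t]$ is $1-\sum_{r\le t}u_r(i_s)$. These $k$ coordinates sum to at most $\sqrt k\beta\le k/2$. Consequently
$$
\sum_{\substack{s<r\\s,r\in W}}\big(u_r(i_s)-u_s(i_r)\big)\ge\frac k2-2Z\ge\frac k4.
$$
There are at most $k^2/2$ terms, so their squares sum to at least $1/8$.

Because the types are distinct, each term multiplied by $\sqrt{n-1}$ is exactly the $\mathbf f_{i_ri_s}$ coordinate of $\mathbf X[2T]$. Different windows use different coordinates. Therefore $\beta^2\ge(n-1)\lfloor T/k\rfloor/16$, which gives
$$
T<(1+4\beta^2)\Big(1+\frac{16\beta^2}{n-1}\Big)\le1+20\beta^2+\frac{64\beta^4}{n-1}.
$$
Since $T\ge3$, one of the last two terms is at least $T/3$. Substituting $\beta=18\alpha T$ proves (a).

**Proof of (b).** Take $n=2$. Restrict $u$ to point masses and $v$ to $\{0,1\}$. The convex hulls, and hence the hindsight time, are unchanged. Now $Z$ is an integer, so $Z=0$ on the chosen path. Two by-products can then never lie in the same coordinate. Hence $\beta^2\ge2T$.

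**Proof of (c).** For $n=2$ we have $\|\mathbf x\|_1\le3$. Pad $\mathbf x$ with zeros, let $U$ be a Hadamard matrix with entries $\pm1$, and set $\mathbf y=(U\mathbf x,-U\mathbf x)/6-v\mathbf 1/2$. Then $\|\mathbf y\|_\infty\le1$ and the slack is $1/2$. The same form of $T_1$ works, by Hoeffding's inequality and a union bound. Since $\|U\mathbf X\|_\infty\ge\|\mathbf X\|$, error at most $\alpha$ again implies $\|\mathbf X[t]\|\le\beta$. The rest is unchanged. ∎

## IV. Convergence Time Analysis

This section matches Theorem 1 for any number of constraints. Fix $\varepsilon,\delta\in(0,1/2)$ and $n\ge1$, and set
$$
\ell=K\log\frac n{\varepsilon\delta},\qquad M=\Big\lceil\frac{\sqrt n\,\ell^{3/2}}\varepsilon\Big\rceil,\qquad h=40\sqrt{n\ell},\qquad m=600h^2\ell.
$$
The absolute constant $K$ is chosen so large that $36nMe^{-\ell}\le1$ and $(114M^3+4n)e^{-\ell}\le\varepsilon\delta$.

### A. The two-choice algorithm

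The algorithm restarts every $M$ slots, so we describe one epoch. It runs the warm-up on slots $t\le2n$ and sets $\mathbf Q[2n+1]=0\in\mathbb R^{L+1}$. On each later slot $t$ it uses hindsight solutions with $p=\infty$ and $\tau=\varepsilon$, as follows.

1. Pick a uniform $(n-1)$-subset $J$ of $\{1,\ldots,t-1\}$ and put $I=J\cup\{t\}$. Let $\mathbf z$ be a draw of $g(I,t)$, and let $\mathbf c=\mathbf z-r(I)$.
2. For each $j\in J$, independently pick a uniform $n$-subset $I_j$ of $\{1,\ldots,t\}$ containing $j$. Put $\mathbf G=\sum_{j\in J}g^\circ(I_j,j)$.
3. Repeat steps 1 and 2 independently to obtain $I',\mathbf z',\mathbf c',\mathbf G'$.
4. Define
$$
\boldsymbol\zeta_t=\frac{\mathbf c+\mathbf c'}2,\qquad \mathbf d_t=\frac{\mathbf c-\mathbf c'}2,\qquad \mathbf H_t^\circ=\mathbf d_t+\frac{\mathbf G'-\mathbf G}2.
$$
Put $\mathbf H_t=\mathbf H_t^\circ$ if $\|\mathbf H_t^\circ\|\le h$, and $\mathbf H_t=0$ otherwise.
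5. Toss a coin $s_t\in\{-1,1\}$ whose mean is $-\langle\mathbf H_t,\mathbf Q[t]\rangle/m$, clipped to $[-1,1]$. Play $\mathbf z$ if $s_t=1$ and $\mathbf z'$ otherwise. Update
$$
\mathbf Q[t+1]=\mathbf Q[t]+\boldsymbol\zeta_t+s_t\mathbf d_t.
$$

If $I_t^*\in\{I,I'\}$ is the set whose candidate was played, then
$$
\mathbf Q[T+1]=\sum_{2n<t\le T}\big(\mathbf z[t]-r(I_t^*)\big).\tag{4}
$$

The term $\mathbf d_t$ in $\mathbf H_t^\circ$ favors the candidate that reduces the queue. The other term favors a set whose older members typically increase the queue, since by (2) the current decision must compensate for them.

The coins are not included in $\mathcal B_t$. They have no influence on the subsets or the draws.

### B. Construction of a restoring drift

Write $\mathbb E_t$ for expectation given $\mathcal B_t$, and let $\Gamma_t=\mathbb E_t[\mathbf c\mathbf c^\top]$ on slot $t$. The next lemma shows that the average restoring force dominates the noise in every direction.

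**Lemma 2.** *For $2n<t\le M$, we have $\mathbb E_t\boldsymbol\zeta_t=0$ and*
$$
\mathbb E_t[\boldsymbol\zeta_t\boldsymbol\zeta_t^\top]\preceq\Gamma_t,\qquad
\mathbb E_t[\mathbf d_t\mathbf d_t^\top]\preceq\tfrac12\Gamma_t,\qquad
\mathbb E_t[\mathbf d_t\mathbf H_t^{\circ\top}]\succeq\tfrac14\Gamma_t,
$$
*where the last matrix is symmetric. Also, $\|\mathbf H_t^\circ\|\le3n$ and $\Pr(\|\mathbf H_t^\circ\|>h\mid\mathcal B_t)\le e^{-\ell}$.*

*Proof.* Condition on $\mathcal B_t$ and put $i=\pi(t)$. Then $I$ is a uniform $n$-subset of $S_t$, and $i$ is uniform on $I$. For $j\in S_t$, let $\mathbf a_j$ be the average of $g^\circ(I,j)$ over the $n$-subsets of $S_t$ containing $j$. By (2), $\sum_{j\in S_t}\mathbf a_j=0$.

Let $A=\mathbb E_t[\mathbf a_i\mathbf a_i^\top]$. Given $i$, the vectors $\mathbf c,\mathbf c'$ are independent with mean $\mathbf a_i$. Hence $\mathbb E_t\boldsymbol\zeta_t=0$, $0\preceq A\preceq\Gamma_t$, and
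$$
\mathbb E_t[\boldsymbol\zeta_t\boldsymbol\zeta_t^\top]=\frac{\Gamma_t+A}2,\qquad
\mathbb E_t[\mathbf d_t\mathbf d_t^\top]=\frac{\Gamma_t-A}2.
$$

Given $(i,I)$, the vectors $\mathbf c$ and $\mathbf G$ are independent, with means $g^\circ(I,i)$ and $\sum_{j\in I}\mathbf a_j-\mathbf a_i$. Averaging over $i\in I$ and using (2) removes the contribution of $\sum_{j\in I}\mathbf a_j$. Therefore $\mathbb E_t[\mathbf c\mathbf G^\top]=-A$.

Given $i$, the vector $\mathbf G'$ is independent of $\mathbf c$ and has mean $-\kappa\mathbf a_i$, where $\kappa=(n-1)/(t-1)\le1/2$. Therefore $\mathbb E_t[\mathbf c\mathbf G'^\top]=-\kappa A$. By symmetry between the two candidates,
$$
\mathbb E_t[\mathbf d_t\mathbf H_t^{\circ\top}]=\frac{\Gamma_t-A}2+\frac{(1-\kappa)A}2=\frac{\Gamma_t-\kappa A}2\succeq\frac{\Gamma_t}4.
$$

The bound $\|\mathbf H_t^\circ\|\le3n$ is the triangle inequality. For the tail bound, fix $i$ and reveal first the members of $J$ and then the sets $I_j$, one at a time. The Doob martingale of $\mathbf G$ has at most $2n$ increments, each of norm at most 6. As $\mathbf G$ and $\mathbf G'$ have the same mean, Lemma 4 gives $\|\mathbf H_t^\circ\|_{L^\ell}\le3+6\sqrt{2n\ell}\le h/e$. Markov's inequality finishes the proof. ∎

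### C. Exponential tail bound of the virtual queue

Let $\nu_t$ be $s_t$ minus the mean prescribed in step 5. Define $\widetilde{\mathbf Q}[2n+1]=0$ and
$$
\widetilde{\mathbf Q}[t+1]=\widetilde{\mathbf Q}[t]-\frac{\langle\mathbf H_t,\widetilde{\mathbf Q}[t]\rangle}m\,\mathbf d_t+\boldsymbol\zeta_t+\nu_t\mathbf d_t.
$$
This process equals $\mathbf Q$ until clipping first occurs. Put $b=23\sqrt{m\ell}=\mathcal O(\sqrt n\,\ell^{3/2})$.

**Lemma 3.** *Let $2n<T\le M+1$, and let $\mathbf v$ be $\mathcal B_{T-1}$-measurable with $\|\mathbf v\|\le1$. Then*
$$
\Pr(|\langle\mathbf v,\widetilde{\mathbf Q}[T]\rangle|>b)\le6e^{-\ell}.
$$

*Proof.* Define, backward in time,
$$
\mathbf v_T=\mathbf v,\qquad \mathbf v_t=\mathbf v_{t+1}-\frac{D_t}m\mathbf H_t,\qquad D_t=\langle\mathbf v_{t+1},\mathbf d_t\rangle.
$$
Then $\mathbf v_{t+1}$ is $\mathcal B_t$-measurable, and telescoping gives
$$
\langle\mathbf v,\widetilde{\mathbf Q}[T]\rangle=\sum_{2n<t<T}\langle\mathbf v_{t+1},\boldsymbol\zeta_t\rangle+\sum_{2n<t<T}\nu_tD_t.\tag{5}
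$$
Put $\gamma_t=\mathbf v_{t+1}^\top\Gamma_t\mathbf v_{t+1}$. We apply Lemma 5 along the filtration $\mathcal B_{T-1}\subset\mathcal B_{T-2}\subset\cdots$. In these applications, all terms are set to zero once $\|\mathbf v_{t+1}\|$ exceeds 2.

*Step 1: the total variance is bounded.* We have $\|\mathbf v_t\|^2=\|\mathbf v_{t+1}\|^2-2Y_t/m$, where
$$
Y_t=D_t\langle\mathbf v_{t+1},\mathbf H_t\rangle-\frac{D_t^2\|\mathbf H_t\|^2}{2m}.
$$
Before stopping, $|D_t|\le6$ and $|Y_t|\le3h|D_t|$. Lemma 2 gives
$$
\mathbb E_tY_t\ge\frac{\gamma_t}4-36ne^{-\ell}-\frac{h^2\gamma_t}{4m}\ge\frac{\gamma_t}8-36ne^{-\ell},\qquad \mathbb E_tY_t^2\le5h^2\gamma_t.
$$
Apply Lemma 5 to $-Y_t$ with $\theta=1/(80h^2)$. Except with probability $e^{-\ell}$, all backward partial sums satisfy $\sum Y_s\ge\frac1{16}\sum\gamma_s-81h^2\ell$. Hence
$$
\|\mathbf v_t\|^2+\frac1{8m}\sum_{s=t}^{T-1}\gamma_s\le1+\frac{162h^2\ell}m\le2.
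$$
On this event stopping never occurs, and $\sum_t\gamma_t\le16m$.

*Step 2: the first sum in (5).* Apply Lemma 5 to $\pm\langle\mathbf v_{t+1},\boldsymbol\zeta_t\rangle$ with $\theta=\sqrt{\ell/m}$. Except with further probability $2e^{-\ell}$, this sum has absolute value at most $16m\theta+\ell/\theta=17\sqrt{m\ell}$.

*Step 3: the second sum in (5).* Apply Lemma 5 to $D_t^2$ with $\theta=1/36$. Except with further probability $e^{-\ell}$,
$$
\sum_tD_t^2\le\sum_t\gamma_t+36\ell\le17m.
$$
Now condition on $\mathcal B_0$. The $D_t$ become constants. The $\nu_t$ are martingale differences in forward time, each ranging over an interval of length 2. By the Azuma–Hoeffding inequality, the second sum exceeds $6\sqrt{m\ell}$ in absolute value with further probability at most $2e^{-\ell}$. ∎

**Corollary 1.** *With probability at least $1-114M^3e^{-\ell}$, we have $\|\mathbf Q[t]\|_\infty\le b+4$ throughout the epoch.*

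*Proof.* Call coordinate $l$ *active* on slot $t$ if $\max\{|c_l|,|c_l'|\}>1/M$. At most $18M^2$ coordinates are active. Their list and the vector $\mathbf H_t$ are $\mathcal B_{t-1}$-measurable.

For every $t$, apply Lemma 3 to $\widetilde{\mathbf Q}[t]$, with $\mathbf v=\mathbf H_t/h$ and with each active coordinate vector. The total failure probability is at most $6M(18M^2+1)e^{-\ell}$. Otherwise $|\langle\mathbf H_t,\widetilde{\mathbf Q}[t]\rangle|\le hb\le m$ for all $t$, so by induction clipping never occurs and $\mathbf Q=\widetilde{\mathbf Q}$.

Each coordinate of $\mathbf Q$ therefore has absolute value at most $b$ just before a slot on which it is active. It changes by at most 3 on that slot, and by at most 1 in total over all inactive slots. ∎

### D. Convergence time bound

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and the $(\varepsilon,\varepsilon\delta)$-hindsight time for $\operatorname{err}_\infty$ is at most $n$. Then the two-choice algorithm has $(C\varepsilon,\delta)$-convergence time*
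$$
\mathcal O\Big(\frac{\sqrt n}\varepsilon\log^{3/2}\frac n{\varepsilon\delta}\Big).
$$
*The constants do not depend on $L$ or on the problem.*

*Proof.* Call an epoch good if the conclusions of Lemma 1 (with $k=\min\{2n,M\}$) and Corollary 1 hold. Call a slot bad if its epoch is not good, or if $r(I)$ or $r(I')$ has error above $\varepsilon$ on that slot. By (3) and the choice of $K$, each slot is bad with probability at most $3\varepsilon\delta$.

Fix $T\ge M$. By Markov's inequality, with probability at least $1-\delta$ at most $3\varepsilon T$ of the first $T$ slots are bad. These $T$ slots meet at most $2T/M$ epochs. Using (1) and (4) in each good epoch, and charging 2 for each bad slot,
$$
\operatorname{Err}_\infty(\{1,\ldots,T\})\le\frac{2T}M\big(27\sqrt{2n\ell}+b+4\big)+\varepsilon T+6\varepsilon T\le C\varepsilon T.\qquad∎
$$

## V. Convergence Time under the Euclidean Error

This section matches Theorem 2(a). Let the option sets be convex, let $\varepsilon,\delta\in(0,1/2)$ and $n\le\varepsilon^{-2}$, and keep $\ell$ as above. Put
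$$
\mu=\lceil\ell(n\varepsilon^2)^{-1/3}\rceil,\qquad k=2n\mu,\qquad T_0=\ell\,n^{1/3}\varepsilon^{-4/3}.
$$
For $T\ge T_0$ these satisfy
$$
\sqrt{\ell k}\le2\varepsilon T,\qquad \ell\sqrt{T/\mu}\le\varepsilon T.\tag{6}
$$

Divide time into blocks $B_1,B_2,\ldots$ of length $k$. The *averaging algorithm* runs the warm-up on $B_1$. On slot $t\in B_{i+1}$ it plays
$$
\mathbf z[t]=\operatorname*{avg}_{J\subset B_i}g(J\cup\{t\},t),
$$
using $p=2$ and $\tau=\varepsilon$. Here and below, $J$ ranges over sets of size $n-1$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, the option sets are convex, and the $(\varepsilon,\varepsilon\delta)$-hindsight time for $\operatorname{err}_2$ is at most $n\le\varepsilon^{-2}$. Then the averaging algorithm has $(C\varepsilon,\delta)$-convergence time*
$$
\mathcal O\Big(\frac{n^{1/3}}{\varepsilon^{4/3}}\log\frac1{\varepsilon\delta}\Big).
$$

*Proof.* Fix $T\ge T_0$. By Lemma 1 and (6), the slots in $B_1$ contribute at most $54\varepsilon T$ to the total error, except with probability $2ke^{-\ell}$. By (3) and Markov's inequality, with probability at least $1-\delta/2$,
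$$
\sum_{k<t\le T}\operatorname*{avg}_J\operatorname{err}_2(r(J\cup\{t\}))\le5\varepsilon T.
$$
By (1), it remains to bound
$$
\mathbf D=\sum_{k<t\le T}\operatorname*{avg}_Jf(t,J),\qquad f(t,J)=g^\circ(J\cup\{t\},t).
$$

By (2) and symmetry, $\mathbb Ef=0$. Write $f(t,J)=a(t)+F(J)+\psi(t,J)$, where $a(t)=\mathbb E[f\mid w[t]]$ and $F(J)=\mathbb E[f\mid(w[j])_{j\in J}]$. Then $\|\psi\|\le9$, and $\psi$ has mean zero given either $w[t]$ or $(w[j])_{j\in J}$.

Summing (2) over all $n$-subsets of $B_i$ gives
$$
k\operatorname*{avg}_{J\subset B_i}F(J)=-\sum_{t\in B_i}a(t)-\Psi_i,\qquad
\Psi_i=\sum_{t\in B_i}\ \operatorname*{avg}_{J\subset B_i\setminus\{t\}}\psi(t,J).
$$
With $\theta_i=|B_{i+1}\cap[1,T]|/k$, it follows that
$$
\mathbf D=\Big[\sum_{k<t\le T}a(t)-\sum_i\theta_i\sum_{t\in B_i}a(t)\Big]+\sum_{k<t\le T}\operatorname*{avg}_J\psi(t,J)-\sum_i\theta_i\Psi_i.\tag{7}
$$

The bracket telescopes. Only the first block and the last two remain, with coefficients in $[-1,1]$. By Lemma 4, its $L^\ell$ norm is at most $6\sqrt{\ell k}$.

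For the other terms, let $S$ be a set of at least $n\mu$ slots not containing $t$. The average of $\psi(t,J)$ over $J\subset S$ is an average, over orderings of $S$, of means of $\mu$ terms with disjoint sets $J$. Given $w[t]$, those $\mu$ terms are independent and centered. Lemma 4 gives
$$
\Big\|\operatorname*{avg}_{J\subset S}\psi(t,J)\Big\|_{L^\ell}\le9\sqrt{\ell/\mu}.\tag{8}
$$

The second term of (7) is a martingale in $t$. By (8) and Lemma 4, its $L^\ell$ norm is at most $9\ell\sqrt{T/\mu}$.

For the third term, $\Psi_i$ is the average, over splittings of $B_i$ into equal halves $B',B''$, of $2\sum_{t\in B'}\operatorname{avg}_{J\subset B''}\psi(t,J)$. Fix a splitting of every block. Given the events in the second halves, the summands are independent and centered. So (8), Lemma 4 and convexity bound the third term by $18\ell\sqrt{T/\mu}$ in $L^\ell$.

By (6), $\|\mathbf D\|_{L^\ell}\le39\varepsilon T$. Hence $\|\mathbf D\|\le C\varepsilon T$ except with probability $e^{-\ell}$. Finally, $(2k+1)e^{-\ell}\le\delta/2$ when $K$ is large. ∎

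## VI. Application to Problems with Noisy Costs

If the cost has uncontrollable noise of constant size, the hindsight time is of order at least $\varepsilon^{-2}$. The square-root law still gives an improvement when the cost is measured in expectation, even though the violation is measured on the sample path before averaging.

Suppose there is a Lagrange multiplier, that is, a vector $\boldsymbol\lambda\ge0$ for which $\phi(w)=\min_{\mathbf z\in\mathcal A(w)}(z_0+\langle\boldsymbol\lambda,\mathbf y\rangle)$ has mean $z^{opt}$. Positive slack guarantees this [3]. Given $\Lambda\ge1+\|\boldsymbol\lambda\|_1$, put $\Phi(\mathbf z)=z_0+\Lambda\|\mathbf y^+\|_\infty$. Let $\Delta(n)$ be the expected hindsight minimum of $\Phi(\overline{\mathbf z}[n])$, minus $z^{opt}$.

**Corollary 2.** *Under Assumptions 1 and 2, run the two-choice algorithm with any $n$ and $\delta=\varepsilon$, using hindsight solutions that minimize $\Phi$ after the warm-up. For all $T\ge M$,*
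$$
\max\big\{\mathbb E\overline z_0[T]-z^{opt},\ \mathbb E\|\overline{\mathbf y}[T]^+\|_\infty\big\}\le2\Delta(n)+C\Lambda\varepsilon.
$$

*Proof.* Put $x(w,\mathbf z)=z_0+\langle\boldsymbol\lambda,\mathbf y\rangle-\phi(w)\ge0$ and $P(\mathbf z)=\Lambda\|\mathbf y^+\|_\infty-\langle\boldsymbol\lambda,\mathbf y\rangle$. The function $P$ is sublinear, and $\|\mathbf y^+\|_\infty\le P(\mathbf z)\le2\Lambda\|\mathbf z\|_\infty$. For any set of slots,
$$
\Phi\Big(\sum\mathbf z[t]\Big)=\sum\phi(w[t])+\sum x(w[t],\mathbf z[t])+P\Big(\sum\mathbf z[t]\Big).
$$
It therefore suffices to bound $\mathbb E\Phi(\overline{\mathbf z}[T])-z^{opt}$. As $\Phi$ is sublinear, we may treat each warm-up and each remaining part of an epoch separately.

After a warm-up, (4) bounds the last two terms above by
$$
\sum_t\big[x(w[t],\mathbf z[t])+P(r(I_t^*))\big]+2\Lambda\|\mathbf Q\|_\infty.
$$
For either candidate, the bracket is nonnegative and has mean $\Delta(n)$, by exchangeability. For the played candidate its mean is thus at most $2\Delta(n)$.

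Corollary 1 used only equivariance of the hindsight solution, so it still applies. Together with Lemma 1, it bounds the expected contribution of the queue and the warm-up by $C\Lambda\varepsilon M$ per epoch. There are at most $2T/M$ epochs. ∎

For fixed $\Lambda$, a gap $\Delta(n)=\mathcal O(1/n)$ gives time $\widetilde{\mathcal O}(\varepsilon^{-3/2})$, and an exponentially small gap gives $\widetilde{\mathcal O}(1/\varepsilon)$. These correspond to the backlog scalings of [7], [8]. Here they follow from the hindsight gap alone.

## VII. Conclusions

Among problems with hindsight time $n\le\varepsilon^{-2}$, the convergence time of [1] can be improved to $\sqrt n/\varepsilon$ and, up to logarithms, no further. Under the Euclidean error with many constraints, the limit is $n^{1/3}/\varepsilon^{4/3}$ for convex option sets, and in general no polynomial improvement is possible.

These are worst-case statements over the problems with a given hindsight time. We have not matched the logarithmic factors, removed the need to know $n$, or determined the Euclidean rate for intermediate $L$. The algorithms also cost more computation than drift-plus-penalty. The two-choice algorithm solves $\mathcal O(n)$ hindsight problems per slot, and the averaging algorithm, as stated, enumerates subsets.

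## Appendix A: Basic Lemmas

**Lemma 4.** *If $X_i$ are martingale differences in a Euclidean space and $q\ge2$, then $\|\sum_iX_i\|_{L^q}^2\le q\sum_i\|X_i\|_{L^q}^2$.*

The real case, with constant $q-1$, is in [14]. The vector case follows by applying it to $\langle G,X_i\rangle$ for an independent standard Gaussian vector $G$. We combine it with Markov's inequality in the form $\Pr(\|X\|>e\|X\|_{L^q})\le e^{-q}$.

**Lemma 5** (a form of Freedman's inequality [15]). *Let $X_i$ be real and adapted to $(\mathcal F_i)$, and let $\theta>0$ satisfy $|\theta X_i|\le1$. With probability at least $1-e^{-\ell}$, for all $j$,*
$$
\sum_{i\le j}X_i\le\sum_{i\le j}\mathbb E[X_i+\theta X_i^2\mid\mathcal F_{i-1}]+\frac\ell\theta.
$$

*Proof.* Since $e^x\le1+x+x^2$ on $[-1,1]$, the exponential of $\theta$ times the difference of the two sums is a supermartingale. Apply the maximal inequality. ∎

## Appendix B: Proof of Lemma 1

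Take a randomized stationary policy whose mean has $\operatorname{err}_2\le1/(2\sqrt k)$. By Lemma 4, its average over $t$ slots is within $3e\sqrt{\ell/t}$ of its mean, except with probability $e^{-\ell}$. On this event the hindsight problem of slot $t$ is feasible, and $\operatorname{err}_2(r(S_t))\le9\sqrt{\ell/t}$. These bounds sum to at most $18\sqrt{\ell T}$ over $t\le T$.

Since $\pi(t)$ is uniform on $S_t$ given $\mathcal B_t$, the vectors $\mathbf z[t]-r(S_t)$ are backward martingale differences of norm at most 3. Their sum over $t\le T$ has norm at most $9\sqrt{\ell T}$, except with probability $e^{-\ell}$. Now use (1) and a union bound. ∎

To obtain a convergence time, restart every $k=\lceil\ell/\varepsilon^2\rceil$ slots, with $\ell=K\log\frac1{\varepsilon\delta}$. Each epoch fails with probability at most $\varepsilon\delta$. Counting bad slots as in Theorem 3 shows that the $(C\varepsilon,\delta)$-convergence time for $\operatorname{err}_2$ is at most $k$.

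## Appendix C: Proof of Proposition 1

Let $w=(s,\chi)$, where $s$ is uniform on $[1/4,1/2]$ and $\chi$ is an independent fair bit. With $\kappa=100\varepsilon$, the options are $z_1\in[-s,s]$ and $z_0=-z_1+\chi\kappa|z_1|$. Then $z^{opt}=0$, and $z_1=0$ has zero error on every slot. The choice $z_1=-s$ has slack $3/8$.

Drift-plus-penalty minimizes $(Q-V)z_1+V\chi\kappa|z_1|$. Whenever $|Q-V|>V\chi\kappa$, it moves the queue by $s$ in the direction of $V$. Since $s$ has a density, $Q[t]\ne V$ almost surely.

Suppose $V\kappa\le1/100$. After a slot with $\chi=0$, the queue lies in $[V(1-\kappa),V(1+\kappa)]$ with conditional probability at most $8V\kappa\le0.08$. So in each pair of slots, with conditional probability at least $0.23$, the second slot has $z_0+z_1\ge\kappa/4$. Almost surely,
$$
\liminf_T(\overline z_0[T]+\overline z_1[T])\ge0.23\kappa/8>2\varepsilon.
$$
The convergence time is therefore infinite.

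Suppose $V\kappa>1/100$, so that $V>10^{-4}/\varepsilon\ge10$. The queue rises by at least $1/4$ per slot until it reaches $V(1-\kappa)$, and afterward it stays above $V/2$. Hence $\sum_{t\le T}z_1[t]=Q[T+1]\ge\min\{T/4,V/2\}$. This exceeds $\varepsilon T$ for every $T<V/(2\varepsilon)$. ∎
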